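# Transferability of Graph Neural Networks at a Single Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) with Lipschitz spectral filters transfer across graphs sampled from a graphon, in the sense that their outputs are close on average over the nodes. Often, however, the output is read at one designated node. We determine the transference error at that node. For any graphon bounded away from 0 and 1 and any $0<\alpha<1$, the error on stochastic graphs is $O(n^{-\alpha/2})$ if and only if the node's connectivity profile has norm $O(t^\alpha)$ in the spectral band $[-t,t]$. For Lipschitz graphons, the worst-case error has order $n^{-2/3}$ on template graphs, $n^{-1/2}$ up to a logarithm on weighted graphs, and $n^{-1/3}$ on stochastic graphs. The last rate comes from a deterministic bias that depends on the graph size. Two stochastic graphs of equal size agree at the node to within $O(n^{-1/2}\log n)$, while graphs whose sizes differ by a constant factor can disagree by order $n^{-1/3}$.

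## I. Introduction

The weights of a GNN do not depend on the graph, so they can be learned on a small graph and used on a large one. Ruiz, Chamon and Ribeiro [1] justify this practice for graphs sampled from a common graphon. Their bounds see the filters only through the Lipschitz constants of the spectral responses, and hold for any number of taps.

These bounds control an $L^2$ norm over all nodes. Yet the recommendation experiment in [1] trains and evaluates the model at a single node, the one representing a particular movie. An $L^2$ bound of order $n^{-1/2}$ allows an error of order one there. We therefore ask whether a GNN transfers *at a given node*, and at what rate.

We obtain three results.

1. The rate at a node is governed by the energy that the node's own row of the graphon carries near the zero eigenvalue (Thms. 1 and 2).
2. Under the Lipschitz assumptions of [1], template, weighted and stochastic graphs have three different optimal exponents: $2/3$, $1/2$ and $1/3$ (Props. 1–3).
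3. On stochastic graphs, changing the size of the graph can cost polynomially more than resampling it (Thm. 3). Validation on fresh graphs of the training size can thus miss the dominant part of the error.

The upper bounds need no eigenvalue margins and no bounds on the filter coefficients. They extend from filters to deep GNNs (Thm. 4).

### A. Related Work

Transferability in mean square or in operator norm is studied in [1]–[5], and the underlying spectral rates are compared in [6]. The recent framework of [7] measures the error at one node with a *random* label, which is again an average.

The closest results are the bounds of order $\sqrt{\log n/n}$ in [8], which hold at every node for message-passing networks. Applied to a graph filter, they count each tap as a round of messages, so their constants depend on the number and size of the coefficients. Prop. 3 shows that on stochastic graphs this rate is unattainable with a constant that depends on the filter only through its Lipschitz constant. Entrywise eigenvector bounds such as [9] concern eigenvalues separated from the noise, whereas our rates come from eigenvalues inside it. The size effects in [10] are caused by changes in local structure, while ours occur for a common graphon and a normalized shift operator.

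Several of our tools are borrowed. Lemma 1 is a randomized form of the classical logarithmic estimate for Lipschitz functions of operators [11]. Lemma 5 adapts the resolvent method and the boundedness argument of Ajanki, Erdős and Krüger [12]. The converse in Thm. 2 uses Girko's equation [13] and an iteration in the style of Berens and Lorentz [14]. Standard concentration inequalities are taken from [15], [16].

**Notation.** We write $\varepsilon=n^{-1/2}$. Functions carry the $L^2[0,1]$ norm. For vectors, $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and $\|a\|^2=\frac1n\sum_i|a_i|^2$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants in the assumptions in force. "With high probability" (w.h.p.) means that the failure probability decays faster than every power of $n$.

## II. Preliminary Definitions

### A. Graphons and Rooted Graphs

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. The *profile* of a point $u$ is $W_u=W(u,\cdot)$, and the graphon shift operator is $TX(u)=\langle W_u,X\rangle$. We call $u$ *regular* if $W_u\perp\ker T$. Almost every point is regular, and every point is regular if $W$ is continuous.

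**Definition 1 (Graphs rooted at $u$).** Let $u_0=u$, and let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$. The *weighted graph* has $A_{ij}=W(u_i,u_j)$. The *stochastic graph* has conditionally independent entries $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(W(u_i,u_j))$ for $i\le j$. The *template graph* has the $n$ labels $0,\frac1n,\dots,\frac{n-1}n$ and weights $W(u_i,u_j)$, and any of its nodes may serve as the root, which we index by $0$.

In each case the shift operator is $\hat S=A/n$, and a graphon signal $X$ gives the graph signal $\hat x_i=X(u_i)$. These are the three models of [1] with one label held fixed.

### B. Filters and Neural Networks

For a Lipschitz response $h$, put $g(\lambda)=(h(\lambda)-h(0))/\lambda$ and $g(0)=0$. At a regular point $u$ we compare

$$y_n=[h(\hat S)\hat x]_0\qquad\text{and}\qquad Y(u)=h(0)X(u)+\langle W_u,g(T)X\rangle. \tag{1}$$

The second formula is the pointwise version of $Y=h(T)X$. Dividing $A$ by $n+1$ instead of $n$ amounts to changing $g$ by $O(1/n)$, which affects none of our results.

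A GNN with $L$ layers and at most $F$ features per layer computes

$$\hat x^p_\ell=\sigma\Big(\sum_q h^{pq}_\ell(\hat S)\,\hat x^q_{\ell-1}\Big).$$

The graphon neural network (WNN) computes features $X^p_\ell$ in the same way from (1). Both have one input and one output feature.

**AS1.** Each response is $A_h$-Lipschitz and bounded by 1 on $[-2,2]$, an interval that contains all the spectra.

**AS2.** $|W(u,v)-W(u',v')|\le A_w(|u-u'|+|v-v'|)$.

**AS3.** $X$ is $A_x$-Lipschitz and $|X|\le1$.

**AS4.** $\kappa\le W\le1-\kappa$ for some $\kappa>0$.

**AS5.** $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

Bernstein polynomials approximate $h$ uniformly while preserving AS1, and both quantities in (1) converge along this approximation. Worst-case errors are therefore the same over polynomial filters as over all Lipschitz responses.

## III. Transferability of Graph Filters at a Node

By linearity, we assume throughout this section that $A_h=1$, $\|X\|\le1$ and $|X(u)|\le1$.

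### A. Arbitrary Graphons

**Definition 2 (Spectral tail of a node).** Let $(\lambda_k,\varphi_k)$ be the eigenpairs of $T$ with $\lambda_k\neq0$. The spectral tail of a regular point $u$ is

$$\tau_u(t)=\|\mathbb 1_{[-t,t]}(T)W_u\|=\Big(\sum_{|\lambda_k|\le t}\lambda_k^2\varphi_k(u)^2\Big)^{1/2}.$$

**Theorem 1 (Transferability at a node of any graphon).** *Let $u$ be regular, and let $h$ be constant on $(-c,c)$, where $0\le c\le1$. Put $t_k=2^k\max(c,\varepsilon)$. On the stochastic graph rooted at $u$,*

$$\mathbb E|y_n-Y(u)|\le C\sum_{k\ge0}\frac{\varepsilon}{t_k}\log^2\Big(2+\frac{t_k}{\varepsilon}\Big)\tau_u(t_k)+C\varepsilon\sqrt{\log n}, \tag{2}$$

*where $C$ is an absolute constant and $n\ge 4$.*

*Proof.* See Appendix B. ∎

The choice $c=0$ places no restriction on $h$. Since $\tau_u(t)\to0$ as $t\to0$, the error vanishes at every regular point of every graphon. The next theorem shows that $\tau_u$ also determines the speed. Let $\mathcal E_n(u)$ be the supremum of $\mathbb E|y_n-Y(u)|$ on the stochastic graph, over all $h$ and $X$ normalized as above.

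**Theorem 2 (The spectral tail determines the rate).** *Fix a graphon satisfying AS4, a regular point $u$ and $0<\alpha<1$. Then*

$$\mathcal E_n(u)=O(n^{-\alpha/2})\iff\tau_u(t)=O(t^\alpha).$$

*If $\tau_u(t)\asymp t^\alpha$ as $t\to0$, then $\mathcal E_n(u)\asymp n^{-\alpha/2}$ as $n\to\infty$.*

*Proof.* See Appendix C. ∎

### B. Template, Weighted and Stochastic Graphs

Lipschitz graphons satisfy $\tau_u(t)\lesssim t^{2/3}$ at every point (Lemma 4). In the next three propositions, the upper bounds hold under AS2–AS3 for every root. Each lower bound holds, for every large $n$, on some instance satisfying AS1–AS4 with $A_h=A_w=A_x=1$ and $\kappa=1/4$.

**Proposition 1 (Template graphs).** *We have $|y_n-Y(u)|\lesssim n^{-2/3}$, and some instance has error $\gtrsim n^{-2/3}$.*

**Proposition 2 (Weighted graphs).** *We have $\mathbb E|y_n-Y(u)|\lesssim n^{-1/2}\log n$, and some instance has error $\gtrsim n^{-1/2}$.*

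**Proposition 3 (Stochastic graphs).** *We have $\mathbb E|y_n-Y(u)|\lesssim n^{-1/3}$, and some instance has error $\gtrsim n^{-1/3}$.*

*Proof.* See Appendix D. ∎

In root mean square over the nodes, both random models have error $O(n^{-1/2}\log n)$ by Lemma 1. At a single node, random edges change the exponent. Guaranteeing an error $\theta$ there requires order $\theta^{-3}$ nodes, even when the input is a cosine of fixed frequency.

### C. Graphs of Equal and of Different Sizes

The triangle inequality through the graphon bounds the discrepancy between two stochastic graphs with $n\le m$ nodes by $O(n^{-1/3})$. For equal sizes this loses a power of $n$.

**Theorem 3 (Size bias).** *Consider stochastic graphs rooted at the same point.*

*(a) Under AS2 and AS4, for every signal with $|X|\le1$,*

$$\mathbb E|y_n-\mathbb Ey_n|\lesssim n^{-1/2}\log n.$$

*Hence the outputs $y_n,y_n'$ on two graphs of equal size satisfy $\mathbb E|y_n-y_n'|\lesssim n^{-1/2}\log n$.*

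*(b) There is a constant $C_0$ such that, on the instance of Prop. 3 and for all $m\ge C_0n$,*

$$|\mathbb Ey_n-\mathbb Ey_m|\gtrsim n^{-1/3}.$$

*Proof.* See Appendix E. ∎

Both statements hold for any joint law of the two graphs. In particular, they cover a training graph that consists of the root and $n$ random nodes of the target graph.

## IV. Transferability of Graph Neural Networks at a Node

### A. Extension to Deep Networks

**Theorem 4 (GNN transferability at a node).** *Let $y_n$ and $Y(u)$ be the outputs at the root of a GNN and a WNN that share their filters and satisfy AS1 and AS5. Allow constants to depend on $L$, $F$ and $A_h$. Then:*

1. *The bound (2) holds with $c=0$ and with $\varepsilon\log n$ as its last term.*
2. *The upper bounds of Props. 1–3 and Thm. 3(a) hold under their respective assumptions.*
3. *The lower bounds of Props. 1–3 and Thm. 3(b) hold for ReLU networks of every depth.*

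*Proof.* See Appendix F. ∎

### B. Discussion

**Origin of the size bias.** In (1), the profile of the root is filtered by the slope of $h$ between $0$ and each eigenvalue. On a graph, Lemma 2 shows that the base point $0$ is replaced by a draw from the spectral measure of the root. Random edges spread this measure over a window of width $n^{-1/2}$. The width depends on the graph size, but the shape barely depends on the sample.

**Non-transferable energy.** The filters of [1] have Lipschitz constant $a_h$ on $(-c,c)$ and $A_h\ge a_h$ elsewhere. Split such a filter, as in [1], into an $a_h$-Lipschitz part and a part that vanishes on $(-c,c)$. For $c\ge\varepsilon$, Thm. 1 then gives, on every graphon,

$$\mathbb E|y_n-Y(u)|\lesssim a_h+A_h\Big(\frac{\varepsilon}{c}\log^2\Big(2+\frac c\varepsilon\Big)+\varepsilon\sqrt{\log n}\Big).$$

The first term cannot be replaced by one that decays with $n$. To see this, take $\zeta,\psi$ with values in $\{0,\pm1\}$, zero means and disjoint supports, such that $\zeta(u)=1$, $0<\|\zeta\|\le t$ and $\|\psi\|^2=1/2$. Let

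$$W=\tfrac12+\tfrac14(\zeta\otimes\psi+\psi\otimes\zeta),\qquad X=\psi,\qquad h(\lambda)=a_h\max(-t,\min(\lambda,t)).$$

Then $Y(u)=a_h/8$, while $|y_n|\le a_ht\sqrt{n+1}\to0$ as $t\to0$. Thus a non-vanishing term, which Lemma 1 avoids in mean square, is necessary at a node.

## V. Worked Examples

Let $d$ be the distance on the circle $\mathbb R/\mathbb Z$. For a graphon that depends only on $d(u,v)$, every point is regular and $\tau_u(t)^2=\sum_{|\lambda_k|\le t}\lambda_k^2$.

**A geometric graphon with a jump.** For $W=\frac14+\frac12\mathbb 1(d\le\frac14)$, the nonzero eigenvalues other than the top one have modulus $1/(2\pi k)$ with $k$ odd, each occurring twice. So $\tau_u(t)\asymp t^{1/2}$, and Thm. 2 gives $\mathcal E_n(u)\asymp n^{-1/4}$ at every node.

**A Lipschitz geometric graphon.** For $W=\frac34-d$, the corresponding eigenvalues are $1/(\pi k)^2$. So $\tau_u(t)\asymp t^{3/4}$, and $\mathcal E_n(u)\asymp n^{-3/8}$ at every node.

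## VI. Conclusions

We showed that the transference error at a node is determined by the spectral tail of its profile, and we found the optimal exponents for three graph models. On stochastic graphs, the worst-case error is a bias caused by the change of size.

The filters in our size-bias lower bounds vary on the scale $n^{-1/2}$. These bounds therefore concern guarantees that are uniform in the number of taps, not a fixed polynomial. We have not determined whether the logarithms in Prop. 2 and Thm. 3(a) are necessary, nor the exact error for $n<m<C_0n$.

## References

[1] L. Ruiz, L. F. O. Chamon and A. Ribeiro, "Transferability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2023, arXiv:2112.04629.

[2] L. Ruiz, L. F. O. Chamon and A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," *NeurIPS*, 2020.

[3] R. Levie, W. Huang, L. Bucci, M. Bronstein and G. Kutyniok, "Transferability of spectral graph convolutional neural networks," *JMLR*, 2021.

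[4] S. Maskey, R. Levie and G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," arXiv:2109.10096.

[5] N. Keriven, A. Bietti and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," *NeurIPS*, 2020.

[6] R. Holden and L. Ruiz, "A spectral framework for graph neural operators: convergence guarantees and tradeoffs," arXiv:2510.20954.

[7] N. Keriven and Y. Viegas, "A theory of inductive node-level generalization from a single large graph," arXiv:2611.30937.

[8] M. Cordonnier, N. Keriven, N. Tremblay and S. Vaiter, "Convergence of message-passing graph neural networks with generic aggregation on large random graphs," *JMLR*, 2024.

[9] E. Abbe, J. Fan, K. Wang and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.

[10] G. Yehudai, E. Fetaya, E. Meirom, G. Chechik and H. Maron, "From local structures to size generalization in graph neural networks," *ICML*, 2021.

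[11] A. B. Aleksandrov and V. V. Peller, "Operator Lipschitz functions," *Russian Math. Surveys*, 2016.

[12] O. Ajanki, L. Erdős and T. Krüger, "Universality for general Wigner-type matrices," *Probab. Theory Related Fields*, 2017, and "Quadratic vector equations on complex upper half-plane," *Mem. AMS*, 2019.

[13] V. L. Girko, *Theory of Stochastic Canonical Equations*, vol. I, Kluwer, 2001.

[14] H. Berens and G. G. Lorentz, "Inverse theorems for Bernstein polynomials," *Indiana Univ. Math. J.*, 1972.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

## Appendix A: Auxiliary Results

We may take $n$ large. Subtracting $h(0)$ from $h$ does not change the errors or the fluctuations. We therefore assume $h(0)=0$ and extend $h$ to a 1-Lipschitz function supported in $[-4,4]$. Then $|g|\le1$ and $|g'(\lambda)|\le2/|\lambda|$.

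For the two random models we use the following notation.

- $S$ is $\hat S$ with the root removed, and $G(z)=(S-z)^{-1}$ for $z=s+i\eta$.
- $Rf=(f(u_j))_{j=1}^n$ is the sampling operator, and $x=RX$.
- $b=(A_{0j})_{j=1}^n$ is the row of the root, $w=RW_u$ and $e=b-w$.
- $P=[W(u_i,u_j)/n]_{i,j=1}^n$ and $V=W(1-W)$.
- $\|a\|_\Omega=(\mathbb E\|a\|^2)^{1/2}$, so that $\|Rf\|_\Omega=\|f\|$.

Put $\Delta=SR-RT$. Then $(\Delta f)_i=\frac1n\sum_j(A_{ij}f(u_j)-Tf(u_i))$. Given $u_i$, the terms are independent, and those with $j\ne i$ are centered with variance at most $\|f\|^2$. The term $j=i$ has second moment at most $4\|f\|^2$. Hence

$$\|\Delta f\|_\Omega\le2\varepsilon\|f\|. \tag{3}$$

Let $\Lambda(t)=\|t(T-it)^{-1}W_u\|$. A dyadic splitting of the spectrum gives

$$\tau_u(t)/\sqrt2\le\Lambda(t)\le2\sum_{j\ge0}2^{-j}\tau_u(2^jt). \tag{4}$$

With $v=(T-it)^{-1}W_u$ we have $w=(S-it)Rv-\Delta v$. So (3) implies

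$$\|tG(it)w\|_\Omega\le3\Lambda(t)\qquad(t\ge\varepsilon). \tag{5}$$

For any self-adjoint $B$, the spectral theorem gives

$$\int_{\mathbb R}\|(B-s-i\eta)^{-1}a\|^2\,ds=\pi\|a\|^2/\eta. \tag{6}$$

Finally, let $f$ be real, 1-Lipschitz and supported in $[-2t,2t]$. Let $f^{(\delta)}$ be its convolution with the Poisson kernel $\delta/(\pi(s^2+\delta^2))$. Then

$$f^{(\delta)}(\lambda)=\frac1\pi\operatorname{Re}\int_\delta^\infty\!\!\int\frac{f'(s)}{\lambda-s-i\eta}\,ds\,d\eta,\qquad\|f-f^{(\delta)}\|_\infty\lesssim\delta\log(2+t/\delta). \tag{7}$$

The identity follows by differentiating in $\delta$ and integrating by parts. The inequality follows from $|f(\lambda+s)-f(\lambda)|\le\min(|s|,4t)$.

**Lemma 1 (Mean-square transfer).** *Let $N=tG(it)$, and suppose that $\|N\Delta v\|_\Omega\le\delta\|v\|$ for all $v$. If $f$ is 1-Lipschitz and supported in $[-2t,2t]$, then*

$$\|N(f(S)Rv-Rf(T)v)\|_\Omega\lesssim\delta\log(2+t/\delta)\|v\|.$$

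*Proof.* Treat the real and imaginary parts of $f$ separately. By (7) we may replace $f$ by $f^{(\delta)}$. We have

$$N\big(G(z)R-R(T-z)^{-1}\big)=-G(z)N\Delta(T-z)^{-1}.$$

Pairing with a unit vector and using Cauchy–Schwarz and (6),

$$\Big\|\int f'(s)G(z)N\Delta(T-z)^{-1}v\,ds\Big\|^2\le\frac\pi\eta\int\|N\Delta(T-z)^{-1}v\|^2\,ds.$$

By the hypothesis and (6), the integral on the left has $\Omega$-norm at most $\pi\delta\|v\|/\eta$. By the triangle inequality, its $\Omega$-norm is also at most $4t\delta\|v\|/\eta^2$. The same bounds hold at $\bar z$. Integrate the smaller bound over $\eta\ge\delta$. ∎

Let $\nu$ be the spectral measure of $\hat S$ at the root, and let $\gamma(z)=\int(\lambda-z)^{-1}d\nu$. Then $\int\lambda^2d\nu=[\hat S^2]_{00}\le2\varepsilon^2$. Schur's complement formula gives

$$[(\hat S-z)^{-1}\hat x]_0=\gamma(z)\big(\hat x_0-\langle b,Gx\rangle\big),\qquad-1/\gamma(z)=z-\hat S_{00}+\varepsilon^2\langle b,Gb\rangle. \tag{8}$$

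Write $f^{[1]}(\lambda,\mu)=(f(\lambda)-f(\mu))/(\lambda-\mu)$, with value $f'(\lambda)$ on the diagonal.

**Lemma 2 (Removing the root).** *Let $f$ be 1-Lipschitz, and let $\tilde f$ be its mollification by a smooth probability density of scale $1/n$ supported in $[-1/n,1/n]$. Then*

$$\mathbb E\Big|[f(\hat S)\hat x]_0-\hat x_0\!\int\! f\,d\nu-\int\langle w,\tilde f^{[1]}(\lambda,S)x\rangle\,d\nu(\lambda)\Big|\lesssim\varepsilon\sqrt{\log n}.$$

*Proof.* Replacing $f$ by $\tilde f$ changes the first two terms by $O(\varepsilon(1+\|x\|))$. By (8), the identity

$$[\phi(\hat S)\hat x]_0=\int\big(\phi(\lambda)\hat x_0+\langle b,\phi^{[1]}(\lambda,S)x\rangle\big)\,d\nu(\lambda)$$

holds for $\phi(\lambda)=(\lambda-z)^{-1}$. These functions span a dense subspace of $C^1[-2,2]$, so it also holds for $\tilde f$.

It remains to bound $\sup_{|\lambda|\le2}|\langle e,\tilde f^{[1]}(\lambda,S)x\rangle|$. Given $S$ and the labels, each of these variables is centered and subgaussian with parameter at most $\varepsilon\|x\|$. They are $O(n\|x\|)$-Lipschitz in $\lambda$. Taking the maximum over a grid of $n^2$ points finishes the proof. ∎

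**Lemma 3 (One band).** *Let $\phi$ be $O(1/t)$-Lipschitz and supported in $[-2t,2t]$. Under the hypothesis of Lemma 1,*

$$\|\phi(S)w-R\phi(T)W_u\|_\Omega\lesssim\frac\delta t\log(2+t/\delta)\,\Lambda(t).$$

*Proof.* Put $v=(T-it)^{-1}W_u$, $q=\phi(T)W_u$ and $f(\lambda)=\phi(\lambda)(\lambda-it)^2/t$. Then $f$ is $O(1)$-Lipschitz, $\|v\|=\Lambda(t)/t$ and $\|q\|\lesssim\Lambda(t)$. Using $R(T-it)=(S-it)R-\Delta$ twice,

$$\phi(S)w-Rq=N\big(f(S)Rv-Rf(T)v\big)-\phi(S)\Delta v-t^{-1}N\Delta q.$$

Lemma 1 bounds the first term. The hypothesis bounds the other two, since $|\phi(\lambda)|\lesssim t/|\lambda-it|$. ∎

Let $\mathcal G$ be the event that $\|S-P\|_{\rm op}\le C\varepsilon$ and that every subinterval of $[0,1]$ of length $r\ge n^{-3/4}$ contains at least $nr/4$ labels. It holds w.h.p., also conditionally on any one label, by Chernoff's inequality and the norm bound for symmetric random matrices [15]. On $\mathcal G$, comparing a Lipschitz function $\phi$ with its values at nearby labels gives, for $n^{-3/4}\le r\le1$,

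$$\|\phi\|_\infty\lesssim r^{-1/2}\|R\phi\|+r\operatorname{Lip}\phi,\qquad\|\phi\|\lesssim\|R\phi\|+n^{-3/4}\operatorname{Lip}\phi. \tag{9}$$

The first inequality holds for all $0<r\le1$ if $\|R\phi\|$ is replaced by $\|\phi\|$.

**Lemma 4 (Tails of Lipschitz graphons).** *Under AS2, $\Lambda(t)\lesssim t^{2/3}$. Let $t_*=\varepsilon$ for stochastic graphs and $t_*=n^{-3/4}$ for weighted graphs. On $\mathcal G$, for all $v\in[0,1]$ and $t\ge t_*$,*

$$\|tG(it)RW_v\|\lesssim t^{2/3},\qquad\langle RW_v,(t_*+|S|)^{-1}RW_v\rangle\lesssim1. \tag{10}$$

*The same bounds hold after deleting one node or restoring the root.*

*Proof.* We may assume $t\le1$. For a vector $a$, the function $a^\sharp(v)=\langle RW_v,a\rangle$ is $A_w\|a\|$-Lipschitz, and $Ra^\sharp=Pa$. Let $a=tG(it)a'$ with $\|a'\|=1$. Then $\|a\|\le1$ and $\|Sa\|\le t$, so $\|Pa\|\lesssim t$. Taking $r=t^{2/3}$ in (9) gives $\|a^\sharp\|_\infty\lesssim t^{2/3}$, which is the first bound by duality.

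The second bound follows by summing $t^{4/3}/t$ over dyadic bands. The same argument applies to $T$, and to the graph with one node more or fewer. ∎

## Appendix B: Proof of Thm. 1

We first remove the root. The identity

$$\mu\big(\tilde h^{[1]}(\lambda,\mu)-g(\mu)\big)=\lambda\tilde h^{[1]}(\lambda,\mu)-\tilde h(\lambda)+\tilde h(\mu)-h(\mu)$$

gives

$$|\tilde h^{[1]}(\lambda,\mu)-g(\mu)|\lesssim\min\Big(1,\frac{|\lambda|+1/n}{|\mu|}\Big). \tag{11}$$

If $c\ge\varepsilon$, the left side also vanishes for $|\lambda|,|\mu|\le c/2$. In all cases it is therefore $\lesssim(|\lambda|+\varepsilon)/(t_0+|\mu|)$. Since $\int|\lambda|\,d\nu\lesssim\varepsilon$, Lemma 2 and (5) yield

$$\mathbb E|y_n-\langle w,g(S)x\rangle|\lesssim\frac\varepsilon{t_0}\Lambda(t_0)+\varepsilon\sqrt{\log n}.$$

Next use a piecewise linear partition of unity to write

$$g=g_*+\sum_{k\ge0}g_k. \tag{12}$$

Here $g_*$ is bounded by 1 and supported in $|\lambda|\le t_0$, and $g_k$ is $O(1/t_k)$-Lipschitz and supported in $t_k/2\le|\lambda|\le2t_k$.

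If $c\ge\varepsilon$, then $g_*=0$. Otherwise $t_0=\varepsilon$, and by (5) both $\mathbb E|\langle w,g_*(S)x\rangle|$ and $|\langle W_u,g_*(T)X\rangle|$ are $O(\Lambda(\varepsilon))$.

For the other bands put $q_k=g_k(T)W_u$. Lemma 3 with $\delta=2\varepsilon$ gives

$$\mathbb E|\langle w,g_k(S)x\rangle-\langle Rq_k,x\rangle|\lesssim\frac\varepsilon{t_k}\log(2+t_k/\varepsilon)\,\Lambda(t_k).$$

The function $q_k$ is the image under $T$ of a function of norm $O(\Lambda(t_k)/t_k)$, so $\|q_k\|_\infty\lesssim\Lambda(t_k)/t_k$. Hence the sample mean $\langle Rq_k,x\rangle$ has standard deviation $O(\varepsilon\Lambda(t_k)/t_k)$. Its expectation is $\langle W_u,g_k(T)X\rangle$.

Summing over $k$, inserting (4) and exchanging the two sums gives (2). ∎

## Appendix C: Proof of Thm. 2

The upper bounds on $\mathcal E_n(u)$ follow from (2) with $c=0$. For the other direction, fix $\delta\in(0,1]$ and set

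$$\eta=\delta\varepsilon,\qquad h(\lambda)=\eta^2\operatorname{Re}(\lambda-i\eta)^{-1},\qquad g(\lambda)=\frac{\eta^2}{\lambda^2+\eta^2}\quad(\lambda\ne0). \tag{13}$$

This response is 1-Lipschitz.

**The graph output is small.** On the event $|\gamma(i\eta)|\le C_1/\varepsilon$, formula (8) gives

$$|y_n|\le C_1\delta\big(\eta+\eta|\langle e,G(i\eta)x\rangle|+\|\eta G(i\eta)w\|\|x\|\big).$$

We have $\|\eta G(i\eta)w\|\le\|\varepsilon G(i\varepsilon)w\|$, so by (5) the bracket has mean $O(\varepsilon+\Lambda(\varepsilon))$. If the event has probability at least $1/2$, it follows that

$$|Y(u)|\le2\,\mathbb E|y_n-Y(u)|+C\delta\big(\varepsilon+\Lambda(\varepsilon)\big), \tag{14}$$

where $C$ depends only on $C_1$.

**The event is likely.** We use the following case of Girko's equation $K_1$ [13, Ch. 1]. Let $H_n$ be symmetric, with independent centered entries on and above the diagonal that are bounded by 1 and have variances $V_{jk}$. For fixed $\delta>0$,

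$$\tfrac1n\operatorname{tr}(H_n/\sqrt n-i\delta)^{-1}-\tfrac in\sum_jp_j\to0\quad\text{in probability},$$

where $p$ is the positive solution of $1/p_j=\delta+\frac1n\sum_kV_{jk}p_k$.

Apply this to $H_n=n(S-P)$, conditionally on the labels. The average $\bar p$ satisfies $\bar p\ge1/(\delta+\bar p/4)$, so $\bar p\ge1/2$.

To restore $P$, approximate $W$ within $\theta$ in $L^2$ by a step graphon with $r$ steps. With probability tending to one, $P$ is then a matrix of rank at most $r$ plus one of Frobenius norm at most $2\theta$. By the resolvent identity, adding $P$ changes $\frac\varepsilon n\operatorname{tr}(S-P-i\eta)^{-1}$ by $O(r/(n\delta)+\theta/\delta^2)$. Taking $\theta$ small, we get $\frac1n\operatorname{tr}\operatorname{Im}G(i\eta)\ge1/(4\varepsilon)$ with probability tending to one.

Given $S$ and the labels, $\langle b,\operatorname{Im}G(i\eta)\,b\rangle$ then has mean at least $\kappa/(8\varepsilon)$, because $V\ge\kappa/2$. Its standard deviation is $O(\varepsilon/\eta)=O(1/\delta)$. By (8), $|\gamma(i\eta)|\le16/(\kappa\varepsilon)$ with probability tending to one. So (14) holds for $n\ge n_0(\delta,W)$, with $C$ independent of $\delta$.

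**Iteration.** If $\tau_u(\eta)>0$, choose $X=\mathbb 1_{[-\eta,\eta]}(T)W_u/\tau_u(\eta)$ and set $X(u)=0$. Then $Y(u)\ge\tau_u(\eta)/2$. In all cases,

$$\tau_u(\delta\varepsilon)\le4\mathcal E_n(u)+2C\delta\big(\varepsilon+\Lambda(\varepsilon)\big). \tag{15}$$

Suppose that $\mathcal E_n(u)=O(\varepsilon^\alpha)$, and let $M(t)=\sup_{t'\ge t}\tau_u(t')/t'^\alpha$, which is finite. By (4), $\Lambda(\varepsilon)\le C_\alpha\varepsilon^\alpha M(\varepsilon)$. For small $t$, choose $n$ with $t\le\delta\varepsilon\le2t$. Then (15) gives

$$\tau_u(t)/t^\alpha\le C_\delta+C'\delta^{1-\alpha}M(t),$$

with $C'$ independent of $\delta$. Fix $\delta$ so that $C'\delta^{1-\alpha}\le1/2$. Taking suprema gives $M(t)\le O(1)+M(t)/2$, so $M$ is bounded.

Finally, if $\tau_u(t)\asymp t^\alpha$, then (15) gives $4\mathcal E_n(u)\ge(c'\delta^\alpha-C''\delta)\varepsilon^\alpha$. The coefficient is positive for small $\delta$. ∎

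## Appendix D: Proof of Props. 1–3

Two of the lower bounds use the same functions. For small $a>0$ and a small absolute constant $c_1$, let $M=\lfloor c_1a^{-2/3}\rfloor$ and

$$\psi(v)=\sqrt2\cos2\pi v,\qquad\zeta(v)=\sqrt{2/M}\sum_{k=M+1}^{2M}\cos2\pi kv.$$

The functions $1,\psi,\zeta$ are orthonormal. Moreover $a\|\zeta\|_\infty=a\zeta(0)\asymp a^{2/3}$ and $a\|\zeta'\|_\infty\lesssim c_1^{3/2}$. We take $X=\psi/10$ and the root $u=0$.

**Stochastic graphs.** The upper bound follows from (2), (4) and Lemma 4, since $\sum_k(k+1)^22^{-k/3}<\infty$.

For the lower bound, use the filter (13), $a=\delta\varepsilon$ and

$$W=\tfrac12+a(\zeta\otimes\psi+\psi\otimes\zeta).$$

For large $n$, this instance satisfies AS1–AS4 with the stated constants. Since $T^2\psi=a^2\psi$, we have $Y(0)=a\zeta(0)/20$. Also $\Lambda(\varepsilon)\le3\varepsilon+a\zeta(0)$.

Lemma 5 in Appendix E, whose proof does not use this appendix, shows that (14) holds for large $n$ with an absolute constant $C$. Fixing $\delta$ small enough gives $\mathbb E|y_n-Y(0)|\gtrsim a\zeta(0)\asymp n^{-1/3}$. By Markov's inequality, the same estimates give $|y_n|\le Y(0)/2$ with probability at least $1/4$.

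**Template graphs.** Let $T_n$ and $X_n$ be the step operator and step signal induced on the regular partition. Then $\|T_n-T\|_{\rm HS}+\|X_n-X\|\lesssim1/n$. The Birman–Solomyak inequality (see [11]) states that

$$\|h(T_n)-h(T)\|_{\rm HS}\le\operatorname{Lip}(h)\,\|T_n-T\|_{\rm HS}.$$

So the step function of the graph output is within $O(1/n)$ of $Y$ in $L^2$.

That output is the restriction to the grid of $\phi=(g(\hat S)\hat x)^\sharp$. Both $\phi$ and $Y$ are $O(1)$-Lipschitz, so $\|\phi-Y\|\lesssim1/n$. The continuous form of (9) with $r=n^{-2/3}$ gives $\|\phi-Y\|_\infty\lesssim n^{-2/3}$.

For the lower bound, take $a=c_1/n$, $\chi(v)=\sqrt2\sin2\pi nv$ and

$$W=\tfrac12+a\big((\zeta+\chi)\otimes\psi+\psi\otimes(\zeta+\chi)\big),\qquad h(\lambda)=\tfrac12\operatorname{sign}(\lambda)(|\lambda|-a)_+.$$

On the grid, $\chi$ vanishes and $1,\psi,\zeta$ remain orthonormal. Hence $\hat S^2\hat x=a^2\hat x$ and $y_n=0$. On the graphon, $T^2\psi=2a^2\psi$, so $Y(0)=g(\sqrt2a)\,a\zeta(0)/10\asymp n^{-2/3}$.

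**Weighted graphs.** We first improve (3) to

$$\|tG(it)\Delta f\|_\Omega\lesssim\varepsilon t^{2/3}\|f\|\qquad(t\ge t_*=n^{-3/4}). \tag{16}$$

We may assume $t\le1$. Let $a=tG(it)a'$ with $\|a'\|=1$, and write $D(\phi)=\frac1n\sum_j\phi(u_j)-\int\phi$. Then

$$\langle a',tG(it)\Delta f\rangle=D(fa^\sharp),$$

and $\|a^\sharp\|\lesssim t$ on $\mathcal G$ by (9). Let $\Pi$ be the averaging operator on $J=\lceil t^{-2/3}\rceil$ equal intervals $I$. By Cauchy–Schwarz,

$$|D(f\,\Pi a^\sharp)|\le\|a^\sharp\|\Big(J\sum_I|D(f\mathbb 1_I)|^2\Big)^{1/2}.$$

The last factor does not depend on $a'$, and its root mean square is at most $\varepsilon\sqrt J\|f\|$.

The remainder $D(f(a^\sharp-\Pi a^\sharp))$ equals $\langle a,\Delta'f\rangle$, where $\Delta'$ is formed from the kernel $W(v,v')-\Pi W_v(v')$. This kernel is bounded by $A_w/J$, so the computation behind (3) gives $\|\Delta'f\|_\Omega\lesssim\varepsilon\|f\|/J$.

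The complement of $\mathcal G$ is negligible, since $\|\Delta f\|\le\|Rf\|+\|f\|$ and $\mathcal G$ holds w.h.p. given any one label. As $t\sqrt J+1/J\lesssim t^{2/3}$, this proves (16).

Now follow Appendix B with $t_0=t_*$. Applying (10) to $\hat S$ gives

$$\int|\lambda|\,d\nu\le t_*+\int\frac{\lambda^2}{t_*+|\lambda|}\,d\nu\lesssim t_*+\frac1n.$$

By Lemma 2, (10), (11) and Jensen's inequality, removing the root costs $O(\varepsilon\sqrt{\log n}+t_*^{2/3})$, and $t_*^{2/3}=\varepsilon$. The three remaining errors are as follows.

- The band $g_*$ in (12) costs $O(t_*^{2/3})$ by Lemma 4.
- By Lemma 3 and (16), replacing each $g_k(S)w$ by $Rq_k$ costs $O(\sum_{t_k\le8}\varepsilon t_k^{1/3}\log n)=O(\varepsilon\log n)$ in total.
- The sample mean of $X\sum_kq_k$ has standard deviation at most $\varepsilon$, because $|X|\le1$ and $\|\sum_kq_k\|\le1$.

For the lower bound, take $W=1/2$, $X(v)=v$ and $h(\lambda)=\lambda/2$, and apply the central limit theorem. ∎

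## Appendix E: Proof of Thm. 3

Set

$$\rho=n^{-7/10},\qquad\mathcal D=\{s+i\eta:|s|\le4,\ \rho\le\eta\le n\},\qquad\omega=\varepsilon+|z|,\qquad\xi=\frac{\varepsilon^2\omega\log n}{\eta}.$$

Note that $\xi=o(\omega)$ uniformly on $\mathcal D$. The concentration bounds below hold simultaneously for all nodes and all $z\in\mathcal D$, by a union bound over a polynomially fine grid.

**Lemma 5 (The resolvent at the root).** *Under AS2 and AS4 there is a deterministic function $\bar\gamma$ such that, w.h.p., for all $z\in\mathcal D$,*

$$|\gamma|+|\bar\gamma|\lesssim1/\omega,\qquad|\gamma-\bar\gamma|\lesssim\xi/\omega^2.$$

*Proof.* Let $G^{(j)}$ be the resolvent of $S$ with node $j$ deleted, padded with zeros. Let $b_j=w_j+e_j$ be the row of node $j$, split like $b$. We have

$$G_{kl}-G^{(j)}_{kl}=G_{kj}G_{jl}/G_{jj}. \tag{17}$$

This matrix has trace norm $\operatorname{Im}G_{jj}/(\eta|G_{jj}|)\le1/\eta$.

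Since $|\mu-z|^{-1}\le2\omega/(\eta(\varepsilon+|\mu|))$, (10) gives $|\langle w_j,G^{(j)}w_j\rangle|\lesssim\omega/\eta$. By the Hoeffding and Hanson–Wright inequalities, $\langle w_j,G^{(j)}e_j\rangle$ and $\langle e_j,G^{(j)}e_j\rangle$ are w.h.p. within $O(\varepsilon\log n/\eta)$ of their conditional means. The same estimates hold at the root. Define

$$\Sigma(v)=n^{-2}\sum_kV(v,u_k)G_{kk}.$$

Schur's formula and (17) then give

$$-1/G_{jj}=z+\Sigma(u_j)+O(\xi),\qquad-1/\gamma=z+\Sigma(u)+O(\xi). \tag{18}$$

*Large $z$.* Replacing $W$ by a step function shows that $S$ is within $C_2\varepsilon$, in operator norm, of a matrix of rank at most $\lceil\sqrt n\rceil$. For $|z|\ge2C_2\varepsilon$ this gives

$$\frac1n\sum_k|G_{kk}|\lesssim\frac1\varepsilon+\frac\varepsilon\eta\lesssim\frac1\varepsilon,$$

so $|\Sigma|\lesssim\varepsilon$. Hence $|\gamma|\le2/|z|$ whenever $|z|\ge C_3\varepsilon$, for a large constant $C_3$.

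*Small $z$.* If $|z|\le C_3\varepsilon$, then $\xi=o(\eta)$. Taking imaginary parts in (18) and using $V\ge\kappa/2$,

$$\operatorname{Im}G_{jj}\ge|G_{jj}|^2\,\frac{\kappa\varepsilon^2}{2}\cdot\frac1n\sum_k\operatorname{Im}G_{kk}.$$

Averaging over $j$ gives $\frac1n\sum_j|G_{jj}|^2\le2/(\kappa\varepsilon^2)$. Consequently $\Sigma$ is $O(\varepsilon)$-Lipschitz in $v$.

Write $|1/\gamma|=\theta\varepsilon$, so that $\theta\ge\eta/\varepsilon\ge n^{-1/5}$. If $\theta\le1$, at least $n\theta/4$ labels lie within $\theta$ of $u$. By (18), each of these nodes has $|1/G_{jj}|\lesssim\theta\varepsilon$. Therefore $\theta/(\theta\varepsilon)^2\lesssim\varepsilon^{-2}$, that is, $\theta\gtrsim1$. This proves $|\gamma|\lesssim1/\omega$ on $\mathcal D$.

*Concentration.* Generate $S$ from independent blocks $Z_1,\dots,Z_n$, where $Z_j$ consists of $u_j$ and the uniform variables that decide the edges $\{j,k\}$ with $1\le k\le j$. By (17), changing $Z_j$ changes $\Sigma(u)$ by $O(n^{-2}/\eta)$. McDiarmid's inequality gives $|\Sigma(u)-\mathbb E\Sigma(u)|\lesssim\xi$ w.h.p.

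Put $\bar\gamma=-1/(z+\mathbb E\Sigma(u))$. Then $|1/\gamma-1/\bar\gamma|\lesssim\xi=o(\omega)$, which gives the remaining claims. ∎

We also need a weighted form of (6). Since $\varepsilon+|\mu|\le\omega+|\mu-z|$,

$$\frac{\varepsilon+|\mu|}{\omega|\mu-z|^2}\le\frac1{|\mu-z|^2}+\frac1{|z||\mu-z|}.$$

The integral of the right side over $s$ is at most $2\pi/\eta$. Together with (10), this gives, on $\mathcal G$,

$$\int\omega^{-1}\|G(z)RW_v\|^2\,ds\lesssim1/\eta\qquad\text{for all }v, \tag{19}$$

and likewise for each $G^{(j)}$.

**Proof of part (a).** It suffices to approximate $y_n$ in mean by a deterministic number. All quantities below are polynomially bounded in $n$, so exceptional events are negligible. Using the Poisson smoothing of (7), split

$$h=r+(h^{(\rho)}-h^{(n)})+h^{(n)},\qquad r=h-h^{(\rho)}.$$

The last term has supremum $O(1/n)$, so its output at the root is $O(\varepsilon)$.

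*Fine scales.* The function $r$ is 2-Lipschitz and $\|r\|_\infty\lesssim\rho\log n$. Hence $|\tilde r^{[1]}(\lambda,\mu)|\lesssim\rho\log n/(\rho+|\lambda-\mu|)$. For $|\mu|\le2$ and $\rho\le d\le4$, Lemma 5 gives

$$\nu([\mu-d,\mu+d])\le2d\operatorname{Im}\gamma(\mu+id)\lesssim\frac d{\varepsilon+|\mu|}.$$

Summing over dyadic $d$, we get $\int|\tilde r^{[1]}(\lambda,\mu)|\,d\nu(\lambda)\lesssim\rho\log^2n/(\varepsilon+|\mu|)$. By Lemma 2 and (10), the output of $r$ has mean absolute value

$$\lesssim\varepsilon\sqrt{\log n}+\rho\,\varepsilon^{-1/3}\log^2n\lesssim\varepsilon\sqrt{\log n}.$$

*Remaining scales.* By (7) and (8), the output of the middle term is

$$\frac1\pi\operatorname{Re}\int_\rho^n\!\!\int_{-4}^4h'(s)\,\gamma(z)\big(\hat x_0-\langle e,Gx\rangle-\langle w,Gx\rangle\big)\,ds\,d\eta.$$

Three parts of this expression are small.

- The $\hat x_0$ term equals $\hat x_0\int(h^{(\rho)}-h^{(n)})\,d\nu=O(\varepsilon)$.
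- Given $S$ and the labels, $\langle e,Gx\rangle$ has second moment at most $\varepsilon^2\|Gx\|^2$. Also $\int|\gamma|^2ds\le\pi/\eta$. By Cauchy–Schwarz and (6), the $e$ term has mean modulus $O(\varepsilon/\eta)$ at height $\eta$, and so $O(\varepsilon\log n)$ in total.
- By Lemma 5, Cauchy–Schwarz and (19), replacing $\gamma$ by $\bar\gamma$ in the $w$ term costs $O(\varepsilon^2\eta^{-3/2}\log^{3/2}n)$ at height $\eta$, and so $o(\varepsilon)$ in total.

It remains to bound the fluctuations of

$$\Phi_\eta=\int_{-4}^4h'(s)\,\bar\gamma(z)\langle w,Gx\rangle\,ds.$$

Define $\Phi_\eta^{(j)}$ with $G^{(j)}$ in place of $G$. It does not depend on $Z_j$. By (17) and Schur's formula,

$$\langle w,(G-G^{(j)})x\rangle=\tfrac1n(Gw)_j\,\beta_j,\qquad\beta_j=x_j-\langle b_j,G^{(j)}x\rangle.$$

With high probability, $|\beta_j|\le1+\|G^{(j)}w_j\|+\varepsilon\log n\,\|G^{(j)}x\|$. So (6) and (19) give $\int_{-4}^4\omega^{-1}|\beta_j|^2ds\lesssim1/\eta$ for all $j$. Using $|\bar\gamma|\lesssim1/\omega$, Cauchy–Schwarz and (19),

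$$\sum_j|\Phi_\eta-\Phi_\eta^{(j)}|^2\lesssim\frac1{n^2\eta}\sum_j\int\omega^{-1}|(Gw)_j|^2\,ds\lesssim\frac{\varepsilon^2}{\eta^2}.$$

The Efron–Stein inequality gives $\operatorname{Var}\Phi_\eta\lesssim\varepsilon^2/\eta^2$. Integrating the standard deviation over $\rho\le\eta\le n$ gives $O(\varepsilon\log n)$, which proves (a).

**Proof of part (b).** On the instance of Prop. 3, part (a) gives $|\mathbb Ey_n-Y(0)|\gtrsim n^{-1/3}$. The upper bound of Prop. 3 gives $|\mathbb Ey_m-Y(0)|\lesssim m^{-1/3}$, with an absolute constant. Take $C_0$ large. ∎

## Appendix F: Proof of Thm. 4

By (1) and induction, every WNN feature satisfies $\|X_\ell^p\|+|X_\ell^p(u)|\lesssim1$. The features are bounded if $X$ is, and they are $O(1)$-Lipschitz under AS2–AS3. So the filter results apply to each of them after rescaling.

Let $\hat R$ sample at all nodes, including the root, and put $d_\ell^p=\hat x_\ell^p-\hat RX_\ell^p$.

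**Mean-square error.** For the random models, let $R_0f=(0,Rf)$. Then $(\hat SR_0-R_0T)f=(\langle b,Rf\rangle,\Delta f)$, which has $\Omega$-norm $O(\varepsilon\|f\|)$. The proof of Lemma 1 applies to $(\hat S,R_0)$ with $t=2$, where $N$ has a bounded inverse. Restoring the root coordinates costs $O(\varepsilon)$. Hence

$$\|h(\hat S)\hat RX_\ell^p-\hat Rh(T)X_\ell^p\|_\Omega\lesssim\varepsilon\log n.$$

By AS1, AS5 and induction, $\|d_\ell^p\|_\Omega\lesssim\varepsilon\log n$. For template graphs, Appendix D gives $\|d_\ell^p\|\lesssim1/n$ in the same way.

**Error at the root.** Since $h(\hat S)=h(0)+\hat Sg(\hat S)$ and $|A_{0j}|\le1$, every vector $d$ satisfies

$$\big|[h(\hat S)d]_0-h(0)d_0\big|\le2A_h\|d\|.$$

Up to an error of the order just computed, the input of the nonlinearity at the root is therefore

$$\sum_q\Big([h_\ell^{pq}(\hat S)\hat RX_{\ell-1}^q]_0+h_\ell^{pq}(0)\,[d_{\ell-1}^q]_0\Big). \tag{20}$$

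The first summand is the output of a filter on a deterministic graphon signal. Thm. 1 and Props. 1–3 compare it with its graphon value, and induction on $\ell$ gives the corresponding upper bounds.

By Thm. 3(a), the same summand is within $O(\varepsilon\log n)$ in mean of a deterministic number. By (20), AS5 and induction, so is every $[\hat x_\ell^p]_0$. This extends Thm. 3(a).

**Lower bounds.** Use the filters of Appendix D in the first layer and $h\equiv1$ afterwards, so that the ReLU network outputs $\max(y_n,0)$. In the template example $y_n=0<Y(0)$. In the weighted example both outputs are nonnegative. In the stochastic example $Y(0)>0$, and $|y_n|\le Y(0)/2$ with probability at least $1/4$. The three lower bounds therefore persist, and Thm. 3(b) follows as in Appendix E. ∎
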